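\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,hyperref}
\usepackage[letterpaper, portrait, margin=28mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\So}{\mathrm{S}}
\newcommand{\8}{\infty}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\pr}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{Every separable Banach space embeds into $L_{0}$ of a Maharam submeasure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Maharam (that is, continuous) submeasure $\nu$ such that $L_{0}(\nu)$ contains an isomorphic copy of every real separable Banach space. Over a measure this is impossible already for $c_{0}$. As a consequence, for every $0<p<1$ we obtain a separable order continuous $p$-Banach lattice which has no lattice copy of $c_{0}$, but in which every real separable Banach space is isomorphic to a dispersed subspace doing stable phase retrieval. The same lattice admits a disjointly non-singular (DNS) operator into a $p$-Banach space which is not $n$-DNS for any finite $n$.

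MSC2020 46A16, 46A40, 46B42, 46E30, 28A12.
\end{abstract}

\section{Introduction and preliminaries}

A subspace of a Banach lattice is dispersed if it contains no almost disjoint normalized sequence. Such subspaces, along with the corresponding class of disjointly non-singular (DNS) operators, come from \cite{gmm}. If the lattice is order continuous, they obey two strong restrictions (\cite{gm}, and in full generality \cite[Theorems 4.8 and 7.1]{bil}). Every dispersed subspace is reflexive, and every DNS operator is $n$-DNS for some $n$, so that a condition on disjoint sequences turns into a condition on disjoint $n$-tuples. The first restriction also limits the spaces which can do stable phase retrieval (SPR) in such a lattice in the sense of \cite{fopt}.

Bilokopytov derives the second restriction from the uniform exhaustivity of a certain topology \cite[Proposition 4.5]{bil}, and he points out that this resembles the way in which measures differ from general submeasures. Indeed, a submeasure is equivalent to a measure if and only if it is uniformly exhaustive \cite{kr}, while Talagrand \cite{tal} solved Maharam's problem by exhibiting a continuous submeasure without this property. This suggests a question about the whole Kadec--Pe\l czy\'nski theory. Does order continuity restrict the dispersed subspaces by itself, or does it only do so through the measure which local convexity provides? In other words, which Banach spaces embed into $L_{0}(\nu)$, when $\nu$ is merely a continuous submeasure? For a finite measure $\mu$ there are few of them. A theorem of Orlicz excludes $c_{0}$ (see \cite{dl}), and by Nikishin's theorem every Banach subspace of $L_{0}(\mu)$ embeds into $L_{p}(\mu)$ for all $0<p<1$ (see \cite{kal2}), hence has cotype $2$.

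We show that among separable spaces no restriction survives. For every $r\in\N$ we construct a continuous submeasure $\nu$ on the Cantor set and a linear map $U$ from $\Co[0,1]$, equivalently renormed, into $L_{0}(\nu)$ such that
$$\nu\left(|Ux|>t\|x\|\right)\le t^{-r}\qquad\mbox{and}\qquad \nu\left(|Ux|>\tfrac{1}{5}\|x\|\right)\ge 4^{-r},$$
for all $x\ne 0$ and $t>0$ (Theorem \ref{main}). It follows that both of the restrictions above fail for order continuous $p$-Banach lattices, however close $p<1$ is to $1$ (Theorem \ref{lattice}). So do two classical facts about Banach lattices: that a copy of $c_{0}$ forces a lattice copy of $c_{0}$, and that order continuity forces an unconditional basic sequence in every closed subspace of infinite dimension. The existence of a continuous submeasure which is not uniformly exhaustive is also a consequence of Theorem \ref{main}.

The proof is self-contained, but its framework is that of \cite{tal}, which builds on the work of Roberts \cite{rob} and Farah \cite{far}. What we call tests are the thin sets of these authors. We take from them the weights, the selection of intervals, the induction over levels, and the scheme of the proof of exhaustivity. Our addition is to declare the sets $\{|Ux|>1\}$ small when $\|x\|$ is small. A thin set can be escaped once and for all on any one of many intervals of coordinates. A linear constraint cannot, as it is affected by every coordinate in the support of $x$. We handle this by two cancellation arguments, found in Step 2 of Proposition \ref{pass} and Steps 2 and 4 of Proposition \ref{cover}. We also define the auxiliary submeasures by recursion on the length of an interval, which removes the passage to a limit of submeasures used in \cite{tal}.

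The submeasures are defined in Section \ref{tests}. Section \ref{lower} contains the lower estimate, and Section \ref{exh} the proof of exhaustivity. The embedding is assembled in Section \ref{emb}, and in Section \ref{role} we return to dispersed subspaces and DNS operators.\medskip

We now fix the terminology. All vector spaces are real. A \emph{submeasure} on an algebra of sets is a monotone subadditive function $\nu$ into $[0,\8]$ with $\nu(\varnothing)=0$. It is \emph{exhaustive} if $\nu(A_{n})\to 0$ for every disjoint sequence. It is \emph{uniformly exhaustive} if for every $\varepsilon>0$ there is $n$ such that among any $n$ disjoint sets one has submeasure less than $\varepsilon$. A finite submeasure on a $\sigma$-algebra is a \emph{Maharam} (or \emph{continuous}) submeasure if $A_{n}\downarrow\varnothing$ implies $\nu(A_{n})\to 0$. Such a submeasure is exhaustive, countably subadditive, and continuous along monotone sequences. By $L_{0}(\nu)$ we denote the space of measurable functions modulo $\nu$-null sets, in which $f_{n}\to 0$ means that $\nu(|f_{n}|>t)\to 0$ for all $t>0$. The next two facts are standard, and we include their short proofs.

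\begin{proposition}\label{ext}
Every finite exhaustive submeasure $\nu$ on the clopen subsets of the Cantor set extends to a Maharam submeasure on the Borel sets, with respect to which every Borel set can be approximated by clopen sets.
\end{proposition}
\begin{proof}
Let $\nu^{*}(A)$ be the infimum of $\sum\nu(E_{i})$ over all countable clopen covers of $A$. Then $\nu^{*}$ is countably subadditive, and it extends $\nu$ by compactness. Let $\Sigma$ be the algebra of all $A$ such that $\nu^{*}(A\triangle E)$ can be made arbitrarily small with $E$ clopen.

Given disjoint $A_{i}\in\Sigma$ and $\varepsilon>0$, take clopen $E_{i}$ with $\nu^{*}(A_{i}\triangle E_{i})<2^{-i}\varepsilon$. Since $A_{i}\subset \left(E_{i}\backslash\bigcup_{j<i}E_{j}\right)\cup\bigcup_{j\le i}(A_{j}\triangle E_{j})$, we get $\limsup\nu^{*}(A_{i})\le\varepsilon$. Thus $\nu^{*}$ is exhaustive on $\Sigma$. Consequently, if $A_{n}\in\Sigma$ increase to $A$, there is a subsequence with $\nu^{*}(A_{n_{j+1}}\backslash A_{n_{j}})\le 2^{-j}$, and so $\nu^{*}(A\backslash A_{n})\to 0$. Hence $\Sigma$ is a $\sigma$-algebra on which $\nu^{*}$ is continuous.
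\end{proof}

A \emph{$p$-Banach lattice} is a vector lattice which is complete under a lattice quasi-norm satisfying $\|f+g\|^{p}\le\|f\|^{p}+\|g\|^{p}$. For $s>0$ let $L_{s}(\nu)$ consist of all $f\in L_{0}(\nu)$ with
$$\|f\|_{s}^{s}:=\int_{0}^{\8}\nu(|f|>t)\,st^{s-1}dt<\8$$
(lattices of this kind are used in \cite{kal1}). Chebyshev's inequality $t^{s}\nu(|f|>t)\le\|f\|_{s}^{s}$ holds as usual.

\begin{proposition}\label{ls}
Let $\nu$ be a Maharam submeasure, $s>0$ and $p:=\frac{s}{s+1}$. Then $L_{s}(\nu)$ is a $p$-Banach lattice in which every norm-bounded increasing net converges. In particular, it is order continuous and contains no lattice copy of $c_{0}$. If $\nu$ comes from Proposition \ref{ext}, then $L_{s}(\nu)$ is separable.
\end{proposition}
\begin{proof}
For $0<\lambda<1$ we have $\nu(|f+g|>t)\le\nu(|f|>\lambda t)+\nu(|g|>(1-\lambda)t)$, hence $\|f+g\|_{s}^{s}\le\lambda^{-s}\|f\|_{s}^{s}+(1-\lambda)^{-s}\|g\|_{s}^{s}$. For nonzero $f,g$ the choice $\lambda:=\|f\|_{s}^{p}\slash(\|f\|_{s}^{p}+\|g\|_{s}^{p})$ gives the $p$-triangle inequality.

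If $0\le f_{n}\uparrow f$ pointwise, then $\nu(f_{n}>t)\uparrow\nu(f>t)$. So if the sequence is norm-bounded, then $f\in L_{s}(\nu)$, and $\|f-f_{n}\|_{s}\to 0$ by dominated convergence in the variable $t$. Applying this to the partial sums of $\sum|g_{n}|$, where $\sum\|g_{n}\|_{s}^{p}<\8$, yields completeness. A bounded increasing net is Cauchy, as otherwise it would contain a divergent increasing sequence. The last claim holds because simple functions are dense.
\end{proof}

\section{Tests and the associated submeasures}\label{tests}

From here until the end of Section \ref{emb} we fix $r\in\N$. Let $Y$ be $\Co[0,1]$ with an equivalent norm in which it has a normalized bimonotone basis $(y_{n})_{n\in\N}$.

We work with sequences $x=(x(n))_{n\in\N}$, where $x(n)=(x(n,0),...,x(n,n))\in\R^{n+1}$. We call $x(n)$ the $n$-th \emph{coordinate} of $x$, and the numbers $x(n,i)$ its \emph{entries}. Let $X_{0}$ be the space of finitely supported sequences with the norm
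$$\|x\|:=\Big\|\sum_{n}x(n,0)y_{n}\Big\|_{Y}\vee\max_{n\in\N,~1\le i\le n}|x(n,i)|.$$
Its completion is $X=Y\oplus_{\8}c_{0}$, and we write $e_{n,i}$ for the unit vectors. If at least one of the sequences $\omega,x$ is finitely supported, put $\pr{\omega}{x}:=\sum_{n,i}\omega(n,i)x(n,i)$. Let $\|\omega\|_{*}\in[0,\8]$ be the norm of $\omega$ as a functional on $X_{0}$, so that $\sup|\omega(n,i)|\le\|\omega\|_{*}\le\sum|\omega(n,i)|$.

For $A\subset\N$ the operator $P_{A}$ replaces the coordinates outside of $A$ by $0$. An \emph{interval} is a finite or infinite set of consecutive natural numbers. If $J$ is an interval, then $P_{J}$ is a contraction for both $\|\cdot\|$ and $\|\cdot\|_{*}$.

Let $G_{n}$ be the set of all vectors in $\R^{n+1}$ with at most one nonzero entry, which is an integer multiple of $2^{-n-4}$ of modulus at most $2^{n}$. This set is finite, symmetric and contains $0$. Our Cantor set is $\Omega:=\prod_{n\in\N}G_{n}$, and we put $\Omega_{J}:=P_{J}\Omega\subset\Omega$.\medskip

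We need several sequences of constants. Let $\kappa:=21^{r}$, $R_{1}:=2$, $\Lambda_{1}:=1$, and for $k\in\N$ let
\begin{align*}
&t_{k}:=2^{k+1}\kappa, &&\alpha_{k}:=\tfrac{1}{2t_{k}}, &&\kappa_{k}:=2\kappa\cdot4^{-\alpha_{k}},\\
&R_{k+1}:=(2t_{k}+1)R_{k}, &&\Lambda_{k+1}:=4\kappa(6t_{k})^{r}\Lambda_{k}, &&D_{k}:=2\kappa\Lambda_{k}(6t_{k}R_{k})^{r},\\
&M_{k}:=(6D_{k})^{D_{k}}+8\kappa+1, &&N'_{k}:=R_{k+1}+t_{k}M_{k}, &&N_{k}:=N'_{k}t_{k}^{2t_{k}}.
\end{align*}
Observe that $\kappa\le\kappa_{k}\le 2\kappa$, $\kappa_{k+1}=4^{\alpha_{k+1}}\kappa_{k}$, $N'_{k}\ge 8t_{k}$, and
\begin{equation}\label{two}
\lambda^{\alpha_{j}}\le 2,\qquad\mbox{whenever } j\ge k \mbox{ and } 1\le\lambda\le 2t_{k}.
\end{equation}

We now define tests on an interval $J$, together with submeasures $\varphi_{k}^{J}$, $k\in\N$, on all subsets of $\Omega$. A \emph{test $S$ of level $k$ on $J$} consists of the following data:
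\begin{itemize}
\item $N$ disjoint nonempty finite subintervals of $J$, called \emph{trials}, where $2\le N\le N_{k}$;
\item for every trial $I$ and every $\omega\in\Omega$, a set $H_{I}(\omega)\subset\Omega_{I}$, called a \emph{hole}, which satisfies $\varphi_{k+1}^{I}(H_{I}(\omega))\ge 1$ and depends only on the coordinates of $\omega$ in $J\cap[1,\min I)$.
\end{itemize}
A point $\omega\in\Omega$ \emph{passes} $S$ if $P_{I}\omega\in H_{I}(\omega)$ for at least one trial $I$, and otherwise it \emph{fails} $S$. The \emph{weight} of $S$ is
$$w(S):=2^{-k}\left(N_{k}\slash N\right)^{\alpha_{k}}.$$
A \emph{$k$-system on $J$} is a pair $(\Sc,\Xc)$, where $\Sc$ is a finite family of tests on $J$ of levels at least $k$, and $\Xc$ is a finite family of vectors in $X_{0}$ supported in $J$. Repetitions are allowed. The system \emph{covers} $\omega$ if $\omega$ fails some $S\in\Sc$, or $|\pr{\omega}{x}|>1$ for some $x\in\Xc$. Its \emph{cost} is
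$$\sum_{S\in\Sc}w(S)+\frac{1}{\Lambda_{k}}\sum_{x\in\Xc}\|x\|^{r}.$$
Finally, $\varphi_{k}^{J}(A)\in[0,\8]$ is the infimum of the costs of the $k$-systems on $J$ which cover every point of $A\subset\Omega$.

This definition is not circular. A trial of a test on a finite interval $J$ is shorter than $J$, and so we may proceed by induction on the length of $J$, for all $k$ at once, and treat the infinite intervals afterwards. A test on $J$ is also a test on every larger interval. When no interval is specified, we mean $\N$.

\begin{proposition}\label{basic}
Each $\varphi_{k}^{J}$ is a submeasure, and for $A\subset\Omega$ we have:
\begin{itemize}
\item[(i)] $\varphi_{k}^{J}(A)=\varphi_{k}^{J}(P_{J}A)=\varphi_{k}^{J}(-A)$;
\item[(ii)] $\varphi_{1}^{J}(A)\le\Lambda_{k}\varphi_{k}^{J}(A)$, and $\varphi_{k}^{J'}(A)\le\varphi_{k}^{J}(A)$ if $J\subset J'$.
\end{itemize}
Moreover, a test of level $k$ has weight at least $2^{-k}$, and if its weight is at most $2\kappa$, then it has at least $N'_{k}$ trials.
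\end{proposition}
\begin{proof}
Whether a system on $J$ covers $\omega$ depends only on $P_{J}\omega$, which gives the first equality in (i). The second one follows by induction, as we may replace the holes $H_{I}(\omega)$ of a test by $-H_{I}(-\omega)$. If $w(S)\le 2\kappa$, then $(N_{k}\slash N)^{\alpha_{k}}\le t_{k}$, that is, $N\ge N'_{k}$. The remaining claims are immediate.
\end{proof}

If we discard some trials of a test of level $j$ and keep a proportion of at least $1\slash\lambda$ of them, the weight is multiplied by at most $\lambda^{\alpha_{j}}$. Every time we do so, Proposition \ref{basic} will guarantee that at least two trials remain.

The main instance is the following. Let $S$ be a test, let $J$ be an interval which contains at least two of its trials, and let $a\in\Omega_{[1,\min J)}$. The \emph{restriction} $S|_{J,a}$ is the test on $J$ of the same level, whose trials are the trials of $S$ contained in $J$, and whose holes are $H_{I}(a+P_{J}\omega)$. If $b\in\Omega_{J}$ passes $S|_{J,a}$, then $S$ is passed by every $\omega\in\Omega$ with $P_{[1,\min J)}\omega=a$ and $P_{J}\omega=b$.

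\section{Passing the tests near a given functional}\label{lower}

In this section we show that a family of tests of moderate weight can be passed by a point which imitates a prescribed bounded functional on a prescribed family of vectors.

\begin{proposition}\label{pass}
Let $(\Sc,\Xc)$ be a $k$-system such that $\sum_{S\in\Sc}w(S)\le\kappa_{k}$ and $\sum_{x\in\Xc}\|x\|^{r}\le 2\kappa\Lambda_{k}$. Let $\theta\in\Omega$ satisfy $\|\theta\|_{*}\le R_{k}$. Then there is $\omega\in\Omega$ which passes every $S\in\Sc$, and such that $|\pr{\omega-\theta}{x}|\le 1$ for every $x\in\Xc$.
\end{proposition}
\begin{proof}
Fix $K$ and consider only the systems whose tests have levels less than $K$. We use downward induction on $k\le K$. If $k=K$, then $\Sc$ is empty and we take $\omega:=\theta$. Let $k<K$ and assume the claim for $k+1$. Let $S_{1},...,S_{t}$ be the tests of level $k$ in $\Sc$, and call the other tests \emph{higher}. If $t=0$, the induction hypothesis applies directly. Otherwise, by Proposition \ref{basic}, we have $1\le t\le t_{k}$, every $S_{l}$ has at least $N'_{k}$ trials, and every higher test has at least $8t$ trials.\medskip

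\emph{Step 1: candidate intervals.} Ignore the first $R_{k+1}$ trials of each $S_{l}$. At least $tM_{k}$ trials of each remain, and they lie in $(R_{k+1},\8)$. Among these we can select pairwise disjoint intervals $W_{l,u}$, for $l\le t$ and $u\le M_{k}$, such that $W_{l,u}$ is a trial of $S_{l}$. This is Roberts's selection lemma: take the test whose $M_{k}$-th remaining trial ends first, select its first $M_{k}$ remaining trials, ignore the first $M_{k}$ remaining trials of the other tests, and repeat with those tests.

Put $W^{u}:=\bigcup_{l}W_{l,u}$. Say that $u$ \emph{captures} a higher test if more than half of its trials are subsets of members of $\{W_{1,u},...,W_{t,u}\}$. A test is captured by at most one $u$. Call $u$ \emph{light} if the tests it captures have total weight less than $\frac14$. At most $8\kappa$ indices are not light, so more than $(6D_{k})^{D_{k}}$ are light.\medskip

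\emph{Step 2: moving $\theta$ away from the chosen intervals.} Call $x\in\Xc$ \emph{large} if $\|x\|>(6t_{k}R_{k})^{-1}$. There are at most $D_{k}$ large vectors. For every $u$ we have $\|P_{W^{u}}\theta\|_{*}\le t_{k}R_{k}$, and so $|\pr{P_{W^{u}}\theta}{x}|\le 2\kappa\Lambda_{k}t_{k}R_{k}\le D_{k}$ for all $x\in\Xc$. Divide $[-D_{k},D_{k}]$ into $6D_{k}$ segments of length $\frac13$. By the pigeonhole principle there are light $u\ne v$ such that
$$\left|\pr{P_{W^{v}}\theta-P_{W^{u}}\theta}{x}\right|\le\tfrac13$$
for all large $x$. For the other $x\in\Xc$ this inequality follows from the norm estimate. Put $W_{l}:=W_{l,u}$, $W:=W^{u}$ and
$$\theta':=\theta-P_{W^{u}}\theta+P_{W^{v}}\theta.$$
Thus $\theta$ is erased on $W$ and doubled on $W^{v}$. For $n\in W^{v}$ we have $2R_{k}\le 2^{n}$, and so $\theta'\in\Omega$. Moreover,
\begin{equation}\label{center}
P_{W}\theta'=0,\qquad\|\theta'\|_{*}\le R_{k+1},\qquad|\pr{\theta'-\theta}{x}|\le\tfrac13\quad(x\in\Xc).
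\end{equation}

\emph{Step 3: entering the holes.} Assign each test captured by $u$ to an index $l$ such that $W_{l}$ contains a proportion of at least $\frac{1}{2t}$ of its trials. Fix $l\le t$ and $a\in\Omega_{[1,\min W_{l})}$. The restrictions $S|_{W_{l},a}$ of the tests assigned to $l$, together with the vectors $3tP_{W_{l}}x$, $x\in\Xc$, form a $(k+1)$-system on $W_{l}$. By \eqref{two} its cost is less than
$$2\cdot\frac14+\frac{(3t)^{r}\,2\kappa\Lambda_{k}}{\Lambda_{k+1}}\le 1.$$
Hence the hole $H_{W_{l}}(a)$ of $S_{l}$ contains a point $h_{l}(a)$ which this system does not cover. In particular, $|\pr{h_{l}(a)}{x}|\le\frac{1}{3t}$ for $x\in\Xc$.

Define $\Gamma:\Omega\to\Omega$, proceeding from left to right, by
$$\Gamma(\omega):=P_{\N\backslash W}\omega+\sum_{l=1}^{t}h_{l}(a_{l}),\qquad\mbox{where } a_{l}:=P_{[1,\min W_{l})}\Gamma(\omega).$$
For every $n$, the first $n$ coordinates of $\Gamma(\omega)$ depend only on the first $n$ coordinates of $\omega$. For every $\omega$, the point $\Gamma(\omega)$ passes $S_{1},...,S_{t}$ and all the tests captured by $u$.\medskip

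\emph{Step 4: the remaining tests.} Let $S$ be a higher test with $N$ trials which is not captured by $u$. A trial which meets $W$ but lies in no $W_{l}$ contains an endpoint of some $W_{l}$. Hence at least $\frac N2-2t\ge\frac N4$ trials of $S$ are disjoint from $W$. Let $S^{\Gamma}$ be the test of the same level with these trials and with the holes $H_{I}(\Gamma(\omega))$. On these trials $\Gamma(\omega)$ agrees with $\omega$. Therefore, if $\omega$ passes $S^{\Gamma}$, then $\Gamma(\omega)$ passes $S$.

The tests $S^{\Gamma}$ have total weight at most $4^{\alpha_{k+1}}\kappa_{k}=\kappa_{k+1}$. Since $\|3P_{\N\backslash W}x\|\le 6t_{k}\|x\|$, we also have $\sum_{x\in\Xc}\|3P_{\N\backslash W}x\|^{r}\le 2\kappa\Lambda_{k+1}$. The induction hypothesis, applied with $\theta'$, gives $\omega\in\Omega$ which passes every $S^{\Gamma}$ and satisfies $\left|\pr{P_{\N\backslash W}(\omega-\theta')}{x}\right|\le\frac13$ for $x\in\Xc$. Then $\Gamma(\omega)$ passes every test in $\Sc$, and by \eqref{center}
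$$\Gamma(\omega)-\theta=P_{\N\backslash W}(\omega-\theta')+\sum_{l=1}^{t}h_{l}(a_{l})+(\theta'-\theta).$$
Each of the three terms has modulus at most $\frac13$ on every $x\in\Xc$, so $\Gamma(\omega)$ is the required point.
\end{proof}

Taking $\theta:=0$ and applying $P_{J}$ to the resulting point, we obtain the following.

\begin{corollary}\label{zero}
A $k$-system on $J$ of cost at most $\kappa$ leaves some point of $\Omega_{J}$ uncovered. In particular, $\varphi_{k}^{J}(\Omega_{J})\ge\kappa$.
\end{corollary}

\section{Exhaustivity}\label{exh}

The next result is modeled on a lemma of Farah (see \cite[Section 3]{tal}), and it is proven by passing to a limit of covers. The new difficulty is that a coordinatewise limit of a bounded sequence of vectors need not belong to $X$, and then it does not define a function on $\Omega$. We will see that the contribution of a far interval of coordinates either is unlikely, or can be canceled on an interval which lies even farther.

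\begin{proposition}\label{cover}
Let $k,m\in\N$ and $\varphi:=\varphi_{k}^{[m,\8)}$. Let $(E_{i})_{i\in\N}$ be clopen subsets of $\Omega_{[m,\8)}$ such that $\varphi(E_{1}\cup...\cup E_{q})<1$ for every $q$. Then for every $\eta>0$ there is a clopen subset $C$ of $\Omega_{[m,\8)}$ such that $\varphi(C)\le\kappa-1$ and $\varphi(E_{i}\backslash C)\le\eta$ for all $i$.
\end{proposition}
\begin{proof}
For every $q$ choose a $k$-system $(\Sc_{q},\Xc_{q})$ on $[m,\8)$ of cost less than $1$ which covers $E_{1}\cup...\cup E_{q}$. This property is preserved when we pass to a subsequence of the systems.\medskip

\emph{Step 1: the limit of the systems.} If $S\in\Sc_{q}$ has $N$ trials, its \emph{head} $\widehat{S}$ is obtained by keeping the first $\lceil N\slash5\rceil$ of them, with the same holes. Then $w(\widehat{S})\le 2w(S)$, and a point which passes $\widehat{S}$ passes $S$. Let $\Tc_{n}$ be the set of all tests on $[m,n)$ of level at least $k$ and weight at most $2$. It is finite, because $N'_{j}\to\8$. For $T\in\Tc:=\bigcup_{n>m}\Tc_{n}$ let $\mu_{q}(T)$ be the total weight of those $S\in\Sc_{q}$ for which $\widehat{S}=T$. This number is either $0$ or at least $\frac12w(T)$. Passing to a subsequence, we may assume that $\mu_{q}(T)\to\mu(T)$ for every $T\in\Tc$. Then $\sum_{T\in\Tc}\mu(T)\le 1$. If $\mu(T)>0$, then $w(T)\le 2\mu(T)$, and if $\mu(T)=0$, then $\mu_{q}(T)=0$ for all large $q$.

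List $\Xc_{q}$ as $x_{1}^{q},x_{2}^{q},...$ in the order of decreasing norms, continuing with zeros, so that $\|x_{l}^{q}\|^{r}\le\Lambda_{k}\slash l$. Passing to a further subsequence, we may assume that for each $l$ we have $\|x_{l}^{q}\|\to\sigma_{l}$, and that $x_{l}^{q}$ converges coordinatewise to a sequence $x_{l}$. Then $\sum_{l}\sigma_{l}^{r}\le\Lambda_{k}$, and $\|P_{J}x_{l}\|\le\sigma_{l}$ for every finite interval $J$. Hence, for a finitely supported $b\in\Omega$ we can define
$$\Phi(b):=\left(\pr{b}{x_{l}}\right)_{l\in\N}\in c_{0}.$$

\emph{Step 2: recurrent values of $\Phi$.} Choose $l_{0}$ and $K$ such that $6^{r}\Lambda_{k}^{-1}\sum_{l>l_{0}}\sigma_{l}^{r}\le\frac\eta4$ and $K^{-r}\le\frac\eta4$. Let $V$ be a finite $\frac16$-net in the cube $[-K,K]^{l_{0}}\times\{0\}\subset c_{0}$. For $v\in c_{0}$ and a finite interval $J\subset[m,\8)$ put
$$A_{J}(v):=\left\{b\in\Omega_{J},~\|\Phi(b)-v\|_{\8}\le\tfrac16\right\}.$$
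A point of $\Omega_{J}$ which lies in no $A_{J}(v)$, $v\in V$, is covered by one of the vectors $K^{-1}P_{J}x_{l}$, $l\le l_{0}$, or $6P_{J}x_{l}$, $l>l_{0}$. As $\Omega_{J}$ is finite, finitely many of these vectors suffice, and so
\begin{equation}\label{net}
\varphi_{k}^{J}\Big(\Omega_{J}\backslash\bigcup_{v\in V}A_{J}(v)\Big)\le\frac\eta2.
\end{equation}
Call $v\in V$ \emph{transient} if $\varphi_{k}^{J}(A_{J}(v))\to 0$ as $\min J\to\8$, uniformly in the length of the finite interval $J$. Otherwise call $v$ \emph{recurrent}. Since $V$ is finite, there is $0<\beta\le\frac\eta4$ such that for each recurrent $v$ there are finite intervals $J$, with $\min J$ arbitrarily large, for which
\begin{equation}\label{rec}
\varphi_{k}^{J}(A_{J}(-v))=\varphi_{k}^{J}(A_{J}(v))>\beta.
\end{equation}
The equality here is due to part (i) of Proposition \ref{basic}. Choose $n_{0}>m$ such that
\begin{equation}\label{far}
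\sum_{T\in\Tc\backslash\Tc_{n_{0}}}\mu(T)<\frac\beta2,\qquad\mbox{and}\qquad\sum_{v~\mathrm{transient}}\varphi_{k}^{J}(A_{J}(v))\le\frac\eta4\quad\mbox{if }\min J\ge n_{0}.
\end{equation}

\emph{Step 3: the set $C$.} Let $C$ consist of all $\omega\in\Omega_{[m,\8)}$ which fail some $T\in\Tc_{n_{0}}$ with $\mu(T)>0$, or satisfy $\|\Phi(P_{[m,n_{0})}\omega)\|_{\8}>\frac16$. This set is determined by the coordinates in $[m,n_{0})$. It is covered by the tests just mentioned and finitely many of the vectors $6P_{[m,n_{0})}x_{l}$. Hence $\varphi(C)\le 2+6^{r}\le\kappa-1$.

Fix $i$, and take $n>n_{0}$ such that $E_{i}$ is determined by the coordinates in $[m,n)$. Let $Z$ consist of all $\omega\in\Omega_{[m,\8)}$ which fail some $T\in\Tc_{n}\backslash\Tc_{n_{0}}$ with $\mu(T)>0$, or for which $P_{[n_{0},n)}\omega$ lies in no $A_{[n_{0},n)}(v)$ with $v$ recurrent. By \eqref{net} and \eqref{far} we have $\varphi(Z)\le\beta+\frac\eta2+\frac\eta4\le\eta$. It remains to show that $E_{i}\subset C\cup Z$.\medskip

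\emph{Step 4: cancellation.} Assume the contrary. All three sets are determined by the coordinates in $[m,n)$, so there is $a\in\Omega_{[m,n)}$ which belongs to $E_{i}\backslash(C\cup Z)$. There is a recurrent $v$ with $P_{[n_{0},n)}a\in A_{[n_{0},n)}(v)$, and since $a\notin C$, we get $\|\Phi(a)-v\|_{\8}\le\frac13$. Take an interval $J_{2}=[n',n'')$ with $n'>n$ which satisfies \eqref{rec}. Put $J_{1}:=[n,n')$ and $J_{3}:=[n'',\8)$. Now choose $q\ge i$ so large that:
\begin{itemize}
\item[(a)] $\mu_{q}(T)=0$ for all $T\in\Tc_{n}$ with $\mu(T)=0$;
\item[(b)] $\sum_{T\in\Tc_{n''}\backslash\Tc_{n}}\mu_{q}(T)<\frac\beta2$;
\item[(c)] $|\pr{b}{x_{l}^{q}-x_{l}}|\le\frac16$ for all $b\in\Omega_{[m,n'')}$ and all $l\in\N$.
\end{itemize}
Condition (c) is attainable because there are finitely many $b$, and the quantity in question tends to $0$ for each $l$ and never exceeds $2\|b\|_{*}(\Lambda_{k}\slash l)^{1\slash r}$.

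Let $S\in\Sc_{q}$ have $N$ trials. If $\widehat{S}\in\Tc_{n}$, then $\mu(\widehat{S})>0$ by (a), so $a$ passes $\widehat{S}$. In this case $S$ is passed by every point which agrees with $a$ on $[m,n)$. If $\widehat{S}\notin\Tc_{n}$, then fewer than $\frac N5$ trials of $S$ lie in $[m,n)$. At most three trials lie in none of the intervals $[m,n),J_{1},J_{2},J_{3}$. As $N\ge 15$, one of $J_{1},J_{2},J_{3}$ contains at least $\frac N5$ trials, and we assign $S$ to such an interval. By \eqref{two}, restricting $S$ to this interval at most doubles its weight. If $S$ is assigned to $J_{2}$, then $\widehat{S}\in\Tc_{n''}\backslash\Tc_{n}$, so by (b) these tests have total weight less than $\frac\beta2$.

We extend $a$ in three moves. The restrictions $S|_{J_{1},a}$ of the tests assigned to $J_{1}$ and the vectors $6P_{J_{1}}x$, $x\in\Xc_{q}$, form a $k$-system on $J_{1}$ of cost at most $2+6^{r}\le\kappa$. By Corollary \ref{zero} it leaves some $b_{1}\in\Omega_{J_{1}}$ uncovered. The restrictions $S|_{J_{2},a+b_{1}}$ of the tests assigned to $J_{2}$ have total weight less than $\beta$. By \eqref{rec} some $b_{2}\in A_{J_{2}}(-v)$ passes all of them. Finally, Corollary \ref{zero} gives $b_{3}\in\Omega_{J_{3}}$ which is not covered by the restrictions $S|_{J_{3},a+b_{1}+b_{2}}$ of the tests assigned to $J_{3}$, nor by the vectors $6P_{J_{3}}x$, $x\in\Xc_{q}$.

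The point $\omega:=a+b_{1}+b_{2}+b_{3}$ belongs to $E_{i}$ and passes every test in $\Sc_{q}$. We have $\|\Phi(a+b_{2})\|_{\8}\le\frac13+\frac16=\frac12$, and so for every $l$
$$|\pr{\omega}{x_{l}^{q}}|\le|\pr{a+b_{2}}{x_{l}}|+|\pr{a+b_{2}}{x_{l}^{q}-x_{l}}|+|\pr{b_{1}}{x_{l}^{q}}|+|\pr{b_{3}}{x_{l}^{q}}|\le\tfrac12+3\cdot\tfrac16=1.$$
Thus $(\Sc_{q},\Xc_{q})$ does not cover $\omega$, which contradicts $q\ge i$.
\end{proof}

From this point the argument for exhaustivity is that of Farah and Talagrand.

\begin{proposition}\label{exhaust}
The submeasure $\psi:=\varphi_{1}^{\N}$ is exhaustive on the clopen subsets of $\Omega$.
\end{proposition}
\begin{proof}
Let $(E_{i})_{i\in\N}$ be disjoint clopen sets, and fix $k\in\N$ and $\varepsilon>0$. We claim that for every $m\in\N$ there are a nonempty interval $I=[m,n)$ and sets $H_{I}(\omega)\subset\Omega_{I}$, depending only on $P_{[1,m)}\omega$, such that $\varphi_{k+1}^{I}(H_{I}(\omega))\ge 1$ and
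\begin{equation}\label{hit}
\limsup_{i\to\8}\psi\left(\{\omega\in E_{i},~P_{I}\omega\in H_{I}(\omega)\}\right)\le\varepsilon.
\end{equation}

Let $\varphi:=\varphi_{k+1}^{[m,\8)}$ and $\eta:=\varepsilon\slash\left(\Lambda_{k+1}|\Omega_{[1,m)}|\right)$. For $a\in\Omega_{[1,m)}$ consider the disjoint sections $E_{i}^{a}:=\{b\in\Omega_{[m,\8)},~a+b\in E_{i}\}$. If $\varphi(E_{1}^{a}\cup...\cup E_{q}^{a})\ge 1$ for some $q$, let $B_{a}$ be this union. Otherwise let $B_{a}:=\Omega_{[m,\8)}\backslash C$, with $C$ given by Proposition \ref{cover}; then $\varphi(B_{a})\ge\kappa-\varphi(C)$ by Corollary \ref{zero}. In both cases $B_{a}$ is clopen in $\Omega_{[m,\8)}$, $\varphi(B_{a})\ge 1$, and $\varphi(E_{i}^{a}\cap B_{a})\le\eta$ for all large $i$.

Choose $n>m$ such that every $B_{a}$ is determined by the coordinates in $I:=[m,n)$. Put $H_{I}(\omega):=P_{I}B_{a}$, where $a:=P_{[1,m)}\omega$. By Proposition \ref{basic} we have $\varphi_{k+1}^{I}(P_{I}B_{a})=\varphi_{k+1}^{I}(B_{a})\ge\varphi(B_{a})\ge 1$. The set in \eqref{hit} is the union over $a$ of the sets $a+(E_{i}^{a}\cap B_{a})$, and the same proposition gives $\psi(a+(E_{i}^{a}\cap B_{a}))\le\Lambda_{k+1}\varphi(E_{i}^{a}\cap B_{a})$. This proves the claim.

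Applying the claim $N_{k}$ times, on consecutive intervals, we get a test of level $k$ with $N_{k}$ trials, each of which satisfies \eqref{hit}. Its weight is $2^{-k}$. A point of $E_{i}$ either fails this test or belongs to one of the $N_{k}$ sets in \eqref{hit}. Hence $\limsup_{i}\psi(E_{i})\le 2^{-k}+N_{k}\varepsilon$. Now let $\varepsilon\to 0$, and then $k\to\8$.
\end{proof}

\section{The embedding}\label{emb}

By Propositions \ref{ext} and \ref{exhaust}, the restriction of $\psi\wedge 1$ to the clopen sets extends to a Maharam submeasure $\nu\le 1$ on the Borel subsets of $\Omega$. Recall that $X=Y\oplus_{\8}c_{0}$, where $Y$ is isomorphic to $\Co[0,1]$.

\begin{theorem}\label{main}
There is a linear map $U:X\to L_{0}(\nu)$ such that:
\begin{itemize}
\item[(i)] $\nu(|Ux|>t)\le t^{-r}$, for all $x\in\So_{X}$ and $t>0$;
\item[(ii)] $\nu\left(|Ux|>\frac15\right)\ge 4^{-r}$, for all $x\in\So_{X}$;
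\item[(iii)] $\nu\left(|Ux|\wedge|Uy|>\frac15\right)\ge 4^{-r}$, for all $x,y\in\So_{Y}$;
\item[(iv)] $Ue_{n,1},...,Ue_{n,n}$ are disjoint, for every $n\in\N$.
\end{itemize}
Here $\So$ denotes the unit sphere. Consequently, $U$ is an isomorphic embedding of $X$ into $L_{0}(\nu)$ and into $L_{s}(\nu)$ for every $0<s<r$, and each of these spaces contains an isomorphic copy of every separable Banach space.
\end{theorem}
\begin{proof}
For $x\in X_{0}$ define a locally constant function by $(Ux)(\omega):=\pr{\omega}{x}$. Then (iv) follows from the definition of $G_{n}$. The set $\{|Ux|>t\}$ is covered by the single vector $\frac1tx$, which gives (i) on $X_{0}$. Since $\nu\le 1$, integration yields
\begin{equation}\label{upper}
\|Ux\|_{s}\le\left(\frac{r}{r-s}\right)^{1\slash s}\|x\|,\qquad 0<s<r.
\end{equation}

We turn to the lower estimates. Let $x,y\in X_{0}$ be unit vectors. Suppose that $\theta_{0}$ is a sequence with at most one nonzero entry in each coordinate, such that $\|\theta_{0}\|_{*}\le 1$ and $|\pr{\theta_{0}}{x}|,|\pr{\theta_{0}}{y}|\ge\frac13$. We claim that
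\begin{equation}\label{quarter}
\nu\left(|Ux|\wedge|Uy|>\tfrac14\right)\ge 4^{-r}.
\end{equation}
Rounding the entries of $\theta_{0}$ produces $\theta\in\Omega$ with $\|\theta-\theta_{0}\|_{*}\le\sum_{n}2^{-n-5}=\frac{1}{32}$, and in particular $\|\theta\|_{*}\le 2=R_{1}$. If \eqref{quarter} fails, the set in question is covered by a $1$-system $(\Sc,\Xc)$ of cost less than $4^{-r}$. Every $z\in\Xc$ then has norm less than $\frac14$, and so $|\pr{\theta}{z}|\le\frac12$. Apply Proposition \ref{pass} with $k=1$ to $\theta$, the tests $\Sc$, and the vectors $20x$, $20y$ and $2z$, $z\in\Xc$. This is allowed, since $2\cdot 20^{r}+1\le 2\kappa$. The resulting $\omega$ passes every test in $\Sc$ and satisfies $|\pr{\omega}{z}|\le 1$ for $z\in\Xc$, so it is not covered. On the other hand,
$$|\pr{\omega}{x}|\wedge|\pr{\omega}{y}|\ge\tfrac13-\tfrac1{32}-\tfrac1{20}>\tfrac14.$$
This contradiction proves \eqref{quarter}.

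If $x=y$, then a suitable $\theta_{0}$ exists, because the norm of $x$ is attained either by a norm-one functional on $Y$, or by a single entry. If $x,y\in Y$, let $x^{*},y^{*}\in\So_{Y^{*}}$ satisfy $x^{*}(x)=y^{*}(y)=1$. Take $\theta_{0}:=x^{*}$ if $|x^{*}(y)|\ge\frac13$, take $\theta_{0}:=y^{*}$ if $|y^{*}(x)|\ge\frac13$, and take $\theta_{0}:=\frac12(x^{*}+y^{*})$ otherwise. Hence (ii) and (iii) hold for finitely supported vectors, with $\frac14$ in place of $\frac15$.

By \eqref{upper} and Proposition \ref{ls}, $U$ extends to a continuous operator from $X$ into $L_{1\slash2}(\nu)\subset L_{0}(\nu)$. If $f_{j}\to f$ in $L_{0}(\nu)$ and $0<t'<t$, then
$$\nu(|f|>t)\le\liminf_{j}\nu(|f_{j}|>t')\qquad\mbox{and}\qquad\limsup_{j}\nu(|f_{j}|>t)\le\nu(|f|>t').$$
So (i), (ii) and (iii) follow by approximation, and (i) gives \eqref{upper} on all of $X$. By (ii), the inverse of $U$ is continuous with respect to the topology of $L_{0}(\nu)$, hence also with respect to $\|\cdot\|_{s}$. The last claim follows from the Banach--Mazur theorem.
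\end{proof}

By (ii) and (iv), for every $n$ there are $n$ disjoint sets of submeasure at least $4^{-r}$. So $\nu$ is not uniformly exhaustive, which recovers Talagrand's negative answer to Maharam's problem.

Orlicz's theorem states that if $\mu$ is a finite measure, and all finite sums of distinct terms of a series form a bounded set in $L_{0}(\mu)$, then the series converges (see \cite{dl}). Taking $f_{n}:=Ue_{n,1}$ we see that additivity of $\mu$ cannot be replaced by continuity.

\begin{corollary}
There is a sequence $(f_{n})_{n\in\N}$ which is not null in $L_{0}(\nu)$, and such that the finite sums $\sum a_{n}f_{n}$ with $|a_{n}|\le 1$ form a bounded subset of $L_{0}(\nu)$.
\end{corollary}

\begin{corollary}
There is a Maharam submeasure $\nu'$ such that every separable locally convex Fr\'echet space is isomorphic to a subspace of $L_{0}(\nu')$.
\end{corollary}
\begin{proof}
For a Borel set $A\subset\N\times\Omega$ with sections $A_{j}$ put $\nu'(A):=\sum_{j}2^{-j}\nu(A_{j})$. This is a Maharam submeasure, and $L_{0}(\nu')=L_{0}(\nu)^{\N}$. Every space under consideration embeds into a countable product of separable Banach spaces.
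\end{proof}

Our argument relies on a basis and on norming functionals, and it leaves the following open.

\begin{question}
Does every separable quasi-Banach space, or even every separable $F$-space, embed into $L_{0}$ of a Maharam submeasure?
\end{question}

\section{The role of uniform exhaustivity}\label{role}

In this section $F$ is a $p$-Banach lattice, $E\subset F$ is a closed subspace, and $T$ is a continuous operator from $F$ into a quasi-Banach space. We use as definitions the descriptions given in \cite[Sections 2 and 3]{bil} for Banach lattices.

Thus, $T$ is \emph{DNS} if $\liminf\|Tf_{n}\|>0$ for every disjoint $(f_{n})_{n\in\N}\subset\So_{F}$, and \emph{$\8$-DNS} if these lower limits are bounded away from $0$. It is \emph{$n$-DNS} if $\max_{i\le n}\|Tf_{i}\|$ is bounded away from $0$ over all disjoint $f_{1},...,f_{n}\in\So_{F}$. The subspace $E$ is \emph{dispersed} / \emph{$\8$-dispersed} / \emph{$n$-dispersed} if the quotient map $Q_{E}:F\to F\slash E$ has the respective property. It does \emph{stable phase retrieval} if there is $K$ such that $\|g+h\|\wedge\|g-h\|\le K\left\||g|-|h|\right\|$ for all $g,h\in E$.

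We first record what remains of \cite[Theorem 4.8]{bil}. The proof is the usual Kadec--Pe\l czy\'nski argument. It shows that the lack of local convexity alone does no harm to the spaces $L_{s}$.

\begin{proposition}
Let $\nu$ be any Maharam submeasure, let $s>0$, and let $T$ be a DNS operator on $F=L_{s}(\nu)$. Then $T$ is $\8$-DNS. If $\nu$ is uniformly exhaustive, then $T$ is $n$-DNS for some $n\in\N$.
\end{proposition}
\begin{proof}
For both claims it suffices to find $\delta>0$ such that $\|Tf\|\ge\delta$ whenever $f\in\So_{F}$ and $\nu(f\ne0)<\delta$. If there is none, we get $f_{n}\in\So_{F}$ with $Tf_{n}\to 0$ and $\nu(f_{n}\ne 0)\to 0$. For a fixed $f\in F$, dominated convergence shows that $\|f1_{A}\|_{s}\to 0$ as $\nu(A)\to 0$. Passing to a subsequence, we may therefore assume that $\|f_{n}1_{A_{n}}\|_{s}\to 0$, where $A_{n}:=\bigcup_{j>n}\{f_{j}\ne 0\}$. The vectors $g_{n}:=f_{n}-f_{n}1_{A_{n}}$ are disjoint, $\|g_{n}\|_{s}\to 1$ and $Tg_{n}\to 0$. This contradicts the DNS property.
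\end{proof}

Without uniform exhaustivity the situation is entirely different.

\begin{theorem}\label{lattice}
For every $0<p<1$ there is a separable order continuous $p$-Banach lattice $F$ with the following properties:
\begin{itemize}
\item[(i)] Every norm-bounded increasing net in $F$ converges, and so $F$ contains no lattice copy of $c_{0}$;
\item[(ii)] Every separable Banach space is isomorphic to an $\8$-dispersed subspace of $F$ which does stable phase retrieval;
\item[(iii)] $F$ has an $\8$-dispersed subspace $E$, isomorphic to $c_{0}$, which contains $n$ disjoint normalized vectors for every $n\in\N$. In particular, $Q_{E}:F\to F\slash E$ is $\8$-DNS, but is not $n$-DNS for any $n\in\N$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $s:=\frac{p}{1-p}$ and choose an integer $r>s$. Let $\nu$ and $U$ be as in Theorem \ref{main}, and put $F:=L_{s}(\nu)$. By Proposition \ref{ls} this is a separable order continuous $p$-Banach lattice which satisfies (i).

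Let us show that $UX$, and hence each of its closed subspaces, is $\8$-dispersed. By \eqref{upper} and part (ii) of Theorem \ref{main} there is $\gamma>0$ such that $\nu(|g|>\gamma\|g\|_{s})\ge 4^{-r}$ for every nonzero $g\in UX$. Let $(f_{n})_{n\in\N}\subset\So_{F}$ be disjoint. As $\nu$ is exhaustive, $\nu(f_{n}\ne 0)\le\frac12 4^{-r}$ for all large $n$. For such $n$ and every nonzero $g\in UX$ we get $\nu(|g-f_{n}|>\gamma\|g\|_{s})\ge\frac12 4^{-r}$. Therefore, $\|g-f_{n}\|_{s}\ge\delta\|g\|_{s}$ for all $g\in UX$, where $\delta:=\gamma\left(\frac12 4^{-r}\right)^{1\slash s}$, and so
$$1\le\|g-f_{n}\|_{s}^{p}+\|g\|_{s}^{p}\le\left(1+\delta^{-p}\right)\|g-f_{n}\|_{s}^{p}.$$
Thus $\liminf d(f_{n},UX)\ge(1+\delta^{-p})^{-1\slash p}$.\medskip

(ii): It is enough to show that $UY$ does stable phase retrieval. Let $g=Ux$ and $h=Uy$, where $x,y\in Y$ and $\lambda:=\|x+y\|\wedge\|x-y\|>0$. We have
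$$\big||g|-|h|\big|=|g+h|\wedge|g-h|\ge\lambda\left(\left|U\frac{x+y}{\|x+y\|}\right|\wedge\left|U\frac{x-y}{\|x-y\|}\right|\right).$$
Part (iii) of Theorem \ref{main} and Chebyshev's inequality give $\left\||g|-|h|\right\|_{s}\ge\frac15 4^{-r\slash s}\lambda$. On the other hand, $\|g+h\|_{s}\wedge\|g-h\|_{s}\le\left(\frac{r}{r-s}\right)^{1\slash s}\lambda$ by \eqref{upper}.\medskip

(iii): Take $E:=Uc_{0}$ and use part (iv) of Theorem \ref{main}.
\end{proof}

Neither (ii) nor (iii) can hold in an order continuous Banach lattice \cite[Theorem 7.1 and Corollary 4.9]{bil}, and so the range of $p$ is optimal. Two more theorems about Banach lattices are now seen to fail for every $p<1$. First, a Banach lattice satisfying (i) has no subspace isomorphic to $c_{0}$ \cite[Theorem 1.c.4]{lt} (see \cite{dl} for results of this type in non-locally convex lattices of measurable functions), whereas $F$ contains $\Co[0,1]$. Second, every closed infinite-dimensional subspace of an order continuous Banach lattice contains an unconditional basic sequence \cite[Theorem 1.c.9]{lt}, whereas $F$ contains the space of Gowers and Maurey \cite{gow}, which has no such sequence.

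\begin{question}
For which Maharam submeasures $\nu$ does $L_{0}(\nu)$ contain $c_{0}$? Is the original submeasure of \cite{tal} among them?
\end{question}

\end{document}
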